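\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{Recognizing Hybrid Bases for BCH-Algebras: \\ Soundness Is NP-Complete, \\ Completeness Is Undecidable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A hybrid basis for BCH-algebras is one equation that defines the class when paired with the antisymmetry quasi-identity. Ramani and Kumar found such an equation with 14 symbols, and screened shorter candidates by searching for finite countermodels to their soundness and completeness. We ask whether these two properties can be decided for candidates of arbitrary length. Soundness can. We construct the free BCH-algebras, show that three identities axiomatize their equational theory, and prove that this theory is NP-complete, even in one variable. Completeness cannot. No algorithm separates the hybrid bases from the sound equations that have a finite countermodel, and we construct a sound equation that, with antisymmetry, defines BCH-algebras among finite algebras but is not a basis. These negative results hold for every class of BCH-algebras defined by antisymmetry and finitely many equations, including BCI- and BCK-algebras. The key step is a compression theorem: under antisymmetry, every finite set of equations containing $xx=0$ and $x0=x$ is equivalent to a single equation.
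\end{abstract}

\section{Introduction}
A search for short axioms puts two questions to each candidate. Is it true in the intended class? Is it strong enough to define the class? In practice, a theorem prover supplies the positive answers and a finite model builder supplies the negative ones. Whether such a search can be continued to any length depends on whether these questions are decidable.

BCH-algebras were introduced by Hu and Li \cite{HL} as a generalization of BCK- and BCI-algebras. Ramani and Kumar \cite{RK} recently showed that the two standard equations can be replaced by one of 14 symbols, provided the standard quasi-identity is kept. They enumerated the shorter equations in up to three variables, and report that a finite model disposes of each one. We determine how hard their two tests are in general. The first is NP-complete (Theorem~\ref{sound}). The second is undecidable, and there is an incomplete candidate that no finite model exposes (Theorem~\ref{main}). To our knowledge, neither problem has been considered before.

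The closest earlier results concern other deductive systems. Linial and Post \cite{LP} showed that one cannot decide whether finitely many tautologies axiomatize classical logic under modus ponens and substitution. Bokov \cite{Bo}, improving a theorem of Harrop, extended this to every finitely axiomatized calculus that proves $x\to(y\to x)$. In our notation that formula reads $(xy)x=0$, which does not hold in all BCH-algebras. For purely equational bases, undecidability results go back to Perkins \cite{Pe} and were developed by McNulty \cite{Mc}. Our setting has a difficulty of its own: only one equation is allowed, and the only additional rule is antisymmetry. Theorem~\ref{pack} overcomes it. It is an analogue of Tarski's single-axiom theorem for propositional calculi (see \cite[Section 2]{Bo}), which relies on both modus ponens and $x\to(y\to x)$.

\section{Background and Notation}
Algebras have type $(2,0)$, with constant $0$. Products are written by juxtaposition and associate to the left. We write $a0^j$ for $a$ followed by $j$ factors $0$. With the labels of \cite{RK}, a BCH-algebra satisfies:
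\begin{itemize}[leftmargin=4em]
    \item[\textbf{(B1)}] $xx=0$
    \item[\textbf{(B3)}] $(xy)z=(xz)y$
    \item[\textbf{(A3)}] $xy=0$ and $yx=0$ implies $x=y$
\end{itemize}
We also use the following two identities:
\begin{itemize}[leftmargin=4em]
    \item[\textbf{(V1)}] $x0=x$
    \item[\textbf{(V2)}] $x(x(0y))=0y$
\end{itemize}

Let $\mathcal K$ be a class of BCH-algebras defined by (A3) and finitely many equations. An equation $E$ is \emph{sound} for $\mathcal K$ if it holds throughout $\mathcal K$. A \emph{countermodel} for $E$ is an algebra outside $\mathcal K$ that satisfies $E$ and (A3). The equation is \emph{complete} if it has no countermodel, and it is a \emph{hybrid basis} for $\mathcal K$ if it is sound and complete. The hybrid basis of \cite{RK} for the class of all BCH-algebras is
\begin{itemize}[leftmargin=4em]
    \item[\textbf{(G)}] $((xy)z)((x(z0))y)=0$.
\end{itemize}

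An \emph{instance} $I$ of the word problem consists of letters $a_1,\dots,a_r$, finitely many relations $u_j=v_j$ between nonempty words, and two further nonempty words $u,v$. A semigroup \emph{refutes} $I$ if the letters can be interpreted in it so that all the relations hold and $u\neq v$. We use three published results.
\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=4em]
    \item (Post \cite{Po}.) There is a fixed finite set of letters and relations for which it is undecidable, given $u$ and $v$, whether some semigroup refutes the instance.
    \item (Gurevich and Lewis \cite{GL}, building on Gurevich \cite{Gu}.) The instances refuted by no semigroup and the instances refuted by a finite semigroup are \emph{recursively inseparable}: no decidable set contains the first set and is disjoint from the second.
    \item (Garey and Johnson \cite{GJ}, 3-Partition.) Given positive integers $n_1,\dots,n_{3k},B$ in unary, with $B/4<n_i<B/2$ and $\sum n_i=kB$, it is NP-complete to decide whether the $n_i$ can be split into $k$ groups, each with sum $B$.
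\end{enumerate}

\section{Proof That Soundness Is NP-Complete}

\begin{theorem}\label{sound}
An equation holds in all BCH-algebras if and only if it follows from the three identities (B3), (V1) and (V2). Deciding whether a given equation holds in all BCH-algebras is NP-complete, and remains so for equations in one variable.
\end{theorem}

Let $\mathcal V$ be the variety defined by (B3), (V1) and (V2). It satisfies (B1), as we see by putting $y=0$ in (V2) and using (V1). Section 3.1 establishes a family of identities of $\mathcal V$. Section 3.2 uses them to construct the free algebras, and Section 3.3 determines the complexity.

\subsection{The Group Part}
Let $A$ satisfy (B1) and (B3). For $a\in A$ and a finite multiset $N=\{b_1,\dots,b_n\}$ of elements of $A$, write $aN=ab_1\cdots b_n$. By (B3), the order of the factors does not matter. Let $Z(A)$ be the set of all elements $0N$. It contains $0$ and is closed under right multiplication by elements of $A$. Put $\pi(a)=0(0a)$.

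The next two lemmas are essentially known facts about the minimal elements of a BCH-algebra; see \cite{DT,Wa}. We include proofs because we also need the conclusions without (A3).

\begin{lemma}\label{group}
The set $Z(A)$ carries an abelian group structure with zero $0$ such that, for $g\in Z(A)$ and $a,b\in A$,
\[ ga=g-\pi(a),\qquad \pi(g)=g,\qquad \pi(ab)=\pi(a)-\pi(b). \]
\end{lemma}
\begin{proof}
Let $H$ be the monoid of maps on $Z(A)$ generated by the right multiplications $R_a\colon g\mapsto ga$. It is commutative by (B3). The map $h\mapsto h(0)$ from $H$ to $Z(A)$ is onto by definition. It is injective because $h(k(0))=k(h(0))$ for every $k\in H$. If $g=h(0)$, then $R_g(h(0))=gg=0$, so $R_gh$ is the identity. Thus $H$ is an abelian group, and we transfer its structure to $Z(A)$.

We then have $ga=g+(0a)$. Taking $a=g$ gives $0g=-g$. Hence $\pi(a)=-(0a)$, and the first two formulas follow. Finally, (B1) and (B3) give
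\[ 0a=(ab)(ab)a=(aa)b(ab)=0b(ab), \]
which says that $-\pi(a)=-\pi(b)-\pi(ab)$.
\end{proof}

\begin{lemma}\label{minimal}
Every BCH-algebra belongs to $\mathcal V$. If $A\in\mathcal V$, $a\in A$, $g\in Z(A)$ and $ag=0$, then $a=g$.
\end{lemma}
\begin{proof}
First let $A$ be a BCH-algebra and let $g\in Z(A)$. If $bg=0$, then $\pi(b)=g$, so $gb=0$, and (A3) gives $b=g$. Since $(a(ag))g=(ag)(ag)=0$, it follows that $a(ag)=g$ for every $a$. This proves (V2). It also gives $a(a0)=0$. As $(a0)a=(aa)0=0$, we obtain (V1) from (A3).

Now let $A\in\mathcal V$ and $ag=0$. Since $g=0(0g)$, the identity (V2) gives $g=a(ag)=a0=a$.
\end{proof}

For a multiset $N$, let $\pi(N)$ be the sum of the values of $\pi$ on its members.

\begin{lemma}\label{collapse}
Let $A\in\mathcal V$, $a\in A$ and $g_1,\dots,g_k\in Z(A)$, with $k\geq1$. If $N_1,\dots,N_{k-1}$ are multisets with $\pi(N_i)=g_i$, then
\[ a(ag_1\cdots g_k)N_1\cdots N_{k-1}=g_k. \]
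\end{lemma}
\begin{proof}
Put $b=a(ag_1\cdots g_k)$. By (B3) and (B1), $bg_1\cdots g_k=0$. Whenever $cg_i=0$ with $i<k$, Lemma~\ref{minimal} gives $c=g_i$, and so $cN_i=g_i-\pi(N_i)=0$. By (B3), we may therefore replace the factors $g_1,\dots,g_{k-1}$ one at a time. This yields $bN_1\cdots N_{k-1}g_k=0$, and Lemma~\ref{minimal} finishes the proof.
\end{proof}

\subsection{The Free BCH-Algebra}
Fix a set $X$ of variables. We define two kinds of \emph{expressions}, together with their \emph{weights} $\pi$.
\begin{itemize}
    \item A \emph{vector} is an element $g$ of the free abelian group with basis $\{\bar x:x\in X\}$. Its weight is $g$. The zero vector is denoted by $0$.
    \item A \emph{bracket} is a formal symbol $x[M]$, where $x\in X$ and $M$ is a finite multiset of previously formed expressions other than $0$. Its weight is $\bar x-\pi(M)$.
\end{itemize}
We write $+$ for the union of multisets, and $M=M^{\mathrm b}+M^{\mathrm v}$ for the division of $M$ into brackets and vectors. A \emph{certificate} for $x[M]$ is a decomposition
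\begin{equation}\label{cert}
M=\{x[L]\}+L^{\mathrm b}+N_1+\dots+N_{k-1}+N,
\end{equation}
where $g_1,\dots,g_k$ is a listing of $L^{\mathrm v}$ and $\pi(N_i)=g_i$ for $1\le i<k$. When $k\leq1$, there are no blocks $N_i$. The remainder $N$ is arbitrary, so a bracket that has a certificate still has one when members are added to it.

Call an expression \emph{normal} if no bracket occurring in it has a certificate. Let $F$ be the set of normal expressions, with the product
\begin{equation}\label{product}
ac=\begin{cases}
a & \text{if } c=0,\\
x[M+\{c\}] & \text{if } c\neq0,\ a=x[M], \text{ and } x[M+\{c\}] \text{ has no certificate},\\
\pi(a)-\pi(c) & \text{otherwise.}
\end{cases}
\end{equation}
In every case $\pi(ac)=\pi(a)-\pi(c)$.

\begin{lemma}\label{isbch}
$F$ is a BCH-algebra.
\end{lemma}
\begin{proof}
(B1) is clear for vectors. If $a=x[M]$, then $x[M+\{a\}]$ has a certificate with $L=M$ and $N_i=\{g_i\}$, so $aa=0$.

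The equality $abc=acb$ is clear if $a$ is a vector or if one of $b,c$ is $0$. Otherwise let $a=x[M]$. Both sides equal $x[M+\{b,c\}]$ if this bracket has no certificate, and both equal $\pi(a)-\pi(b)-\pi(c)$ if it has one. This proves (B3).

For (A3), let $\|a\|$ count the occurrences of brackets in $a$. Suppose that $a=x[M]$ and $ac=0$. Then $c\neq0$, the bracket $x[M+\{c\}]$ has weight $0$, and it has a certificate
\[ M+\{c\}=\{x[L]\}+L^{\mathrm b}+N_1+\dots+N_{k-1}+N. \]
If $k\geq1$, comparing weights gives $\pi(N)=g_k$. We then put $N_k=N$, and note that any one of $N_1,\dots,N_k$ can serve as the remainder. The added copy of $c$ cannot lie in a remainder, since deleting it would leave a certificate for $a$. Two cases are left.
\begin{enumerate}[label=(\roman*)]
    \item The added copy lies in $L^{\mathrm b}$. Then $x[L]\in M$, so $\|c\|<\|x[L]\|<\|a\|$.
    \item The added copy is $x[L]$. Then $L^{\mathrm b}\subseteq M^{\mathrm b}$, so $\|c\|\leq\|a\|$.
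\end{enumerate}
In both cases $c$ is a bracket.

Suppose that also $ca=0$. The same analysis applies with $a$ and $c$ interchanged. Hence $\|a\|=\|c\|$, case (ii) holds both times, and $L^{\mathrm b}=M^{\mathrm b}$. If $k\geq1$, then $M^{\mathrm v}=N_1+\dots+N_k$, and each $N_i$ is nonempty because $g_i\neq0$. Thus $|L^{\mathrm v}|\leq|M^{\mathrm v}|$, which is also true if $k=0$. By symmetry the two sizes are equal. Each $N_i$ is therefore $\{g_i\}$, so $L=M$ and $a=c$.

This proves (A3) when either element is a bracket. For two vectors, $ac=a-c$, and (A3) is immediate.
\end{proof}

Let $A\in\mathcal V$, and choose an element $x^A\in A$ for each $x\in X$. Define a map $\varphi$ from all expressions, normal or not, to $A$. On vectors, it is the group homomorphism to $Z(A)$ with $\varphi(\bar x)=\pi(x^A)$. On brackets, it is given by $\varphi(x[M])=x^A\varphi(M)$. By Lemma~\ref{group} and induction, $\pi(\varphi(a))=\varphi(\pi(a))$.

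\begin{lemma}\label{free}
If a bracket $a$ has a certificate, then $\varphi(a)=\varphi(\pi(a))$. Consequently, $F$ is freely generated by the elements $x[\varnothing]$, both in $\mathcal V$ and in the class of BCH-algebras.
\end{lemma}
\begin{proof}
Let \eqref{cert} be a certificate for $a=x[M]$, and put $b=x^A\varphi(L^{\mathrm b})$. Then
\[ \varphi(a)=b\bigl(b\,\varphi(g_1)\cdots\varphi(g_k)\bigr)\varphi(N_1)\cdots\varphi(N_{k-1})\varphi(N). \]
This element lies in $Z(A)$, by Lemma~\ref{collapse} if $k\geq1$ and by (B1) if $k=0$. Hence $\varphi(a)=\pi(\varphi(a))=\varphi(\pi(a))$.

It follows that $\varphi$ respects each clause of \eqref{product}. So it restricts to a homomorphism $F\to A$ that sends $x[\varnothing]$ to $x^A$. The elements $x[\varnothing]$ generate all vectors, because $0\,x[\varnothing]=-\bar x$ and the product of two vectors is their difference. They then generate all normal brackets, because $x[M]=x[\varnothing]M$. Finally, $F$ belongs to both classes by Lemmas~\ref{isbch} and~\ref{minimal}.
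\end{proof}

\subsection{Complexity}
\begin{proof}[Proof of Theorem~\ref{sound}]
By Lemma~\ref{free}, BCH-algebras and $\mathcal V$ satisfy the same equations. These are the equations whose two sides have the same value in $F$ under $x\mapsto x[\varnothing]$.

\vspace{0.5em}
\noindent\emph{Membership in NP.} Evaluate both sides from the leaves upward, following \eqref{product} with one change. At a product $x[M]\,c$ with $c\neq0$, choose nondeterministically between two moves: return $x[M+\{c\}]$ without any check, or guess and verify a certificate for this bracket and return its weight. Accept if the two final expressions are equal.

Both moves respect every map $\varphi$, by Lemma~\ref{free}, so only sound equations are accepted. One sequence of choices computes the values in $F$, so every sound equation is accepted. A subterm with $n$ leaves produces an expression with at most $n$ brackets and vectors, whose coordinates have absolute value at most $n$. Expressions can be compared by sorting their multisets recursively. Thus the procedure takes polynomial time.

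\vspace{0.5em}
\noindent\emph{Hardness.} Let $\langle n\rangle$ be the term $0x\cdots x$ with $n$ factors $x$. Its value in $F$ is $-n\bar x$. Given an input to (F3), form the equation
\[ \bigl(x\langle n_1\rangle\cdots\langle n_{3k}\rangle\bigr)\bigl(x\underbrace{\langle B\rangle\cdots\langle B\rangle}_{k}\bigr)=0. \]
Its length is polynomial in that of the unary input. The two main factors evaluate to brackets $x[M]$ and $x[L]$ of equal weight, all of whose members are vectors. The equation is therefore sound exactly when $x[M+\{x[L]\}]$ has a certificate. Since $x[L]$ is the only bracket among its members, a certificate amounts to $k-1$ disjoint groups of the $n_i$, each with sum $B$. The remaining numbers then have sum $B$ as well.
\end{proof}

\section{Proof of Compression to One Equation}
The next theorem does not assume (B3). The algebras satisfying (B1), (V1) and (A3) are the BH-algebras of Jun, Roh and Kim \cite{JRK}.

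\begin{theorem}\label{pack}
Given a finite set $\Sigma$ of equations containing (B1) and (V1), one can compute a term $T$ such that $\Sigma\cup\{\mathrm{A3}\}$ and $\{T=0,\ \mathrm{A3}\}$ have the same models.
\end{theorem}

Under (B1) and (A3), an equation $s=t$ is equivalent to the pair $st=0$, $ts=0$. We may therefore replace $\Sigma$ by equations $Q_1=0,\dots,Q_n=0$, where
\[ Q_1=(y0)y,\qquad Q_2=y(y0),\qquad Q_3=yy. \]
Put $k=n+1$ and $m=4k$, and define
\[ P_i=Q_i0^{2k}\quad(1\leq i\leq n),\qquad P_k=y\bigl((y0^m)((w0)w)\bigr). \]
Rename variables so that no two of $P_1,\dots,P_k$ share a variable. With new variables $x,z_1,\dots,z_k$, put
\[ p=xP_1z_1P_2z_2\cdots P_kz_k. \]
Obtain $p'$ from $p$ by replacing the variables of the $P_i$ with fresh copies, leaving $x$ and the $z_i$ unchanged. The required term is
\[ T=pp'. \]

\subsection{Direction 1: $\Sigma$ Implies the Single Equation}
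In a model of $\Sigma$ and (A3), every $P_i$ is identically $0$. For $P_k$, this follows from (B1) and (V1). Hence $p=p'$, and $T=0$ by (B1).

\subsection{Direction 2: The Single Equation Implies $\Sigma$}
Now assume only $T=0$ and (A3). Interchanging the variables of the $P_i$ with their copies gives $p'p=0$, so $p=p'$ by (A3). Thus \emph{the value of $p$ depends only on $x,z_1,\dots,z_k$}. Moreover, if $R$ is the set of values of $p$, then
\begin{equation}\label{square}
aa=0\quad\text{for all } a\in R.
\end{equation}

\begin{lemma}\label{zero}
$00=0$.
\end{lemma}
\begin{proof}
Choose a value $c_i$ of each $P_i$. Taking $x=0$ and $z_i=c_i$ shows that
\[ q=0c_1c_1c_2c_2\cdots c_kc_k \]
lies in $R$. The element $qq$ also lies in $R$: keep the values $c_i$ of the $P_i$, and take $x=0c_1$, $z_i=c_{i+1}$ for $i<k$, and $z_k=q$. By \eqref{square}, $qq=0$. Hence $0\in R$, and \eqref{square} gives $00=0$.
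\end{proof}

Every term now has value $0$ when all its variables are $0$. We may therefore set any of the $P_i$ to $0$ independently of the others, without changing the value of $p$.

\begin{lemma}\label{slots}
(i) Every value $c$ of $P_k$ satisfies $0c=0$. (ii) Every value $d$ of a term $Q_i$ satisfies $d0^m=0$.
\end{lemma}
\begin{proof}
(i) Set $x=0$, and set $P_i=z_i=0$ for $i<k$. Comparing the values $c$ and $0$ of $P_k$ gives
\[ (0c)z=0z\in R\quad\text{for every } z. \]
In particular, $0c\in R$. Taking $z=0$ gives $(0c)0=0$. Taking $z=0c$ and using \eqref{square} gives $0(0c)=0$. By (A3), $0c=0$.

(ii) Let $c=d0^{2k}$. This is a value of $P_i$. It also lies in $R$, being the value of $p$ when $x=d$ and all other variables are $0$. Set every $z_j$ to $0$, and every $P_j$ with $j\neq i$ to $0$. Comparing the values $c$ and $0$ of $P_i$ gives
\[ (x0^{2i-2})\,c\,0^{2k-2i+1}=x0^{2k}. \]
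Take $x=d0^{2k-2i+2}$. The left side becomes $(cc)0^{2k-2i+1}=0$, and the right side becomes $d0^{4k-2i+2}$. Since $4k-2i+2\leq m$, we obtain $d0^m=0$.
\end{proof}

It remains to remove the trailing zeros. The term $P_k$ was chosen for this purpose.

\begin{lemma}\label{detach}
If $a0^m=0$, then $a=0$.
\end{lemma}
\begin{proof}
Let $W=\{a:a0^m=0\}$. This set is closed under $a\mapsto a0$. For $a\in W$, the value of $P_k$ at $y=a$, $w=0$ is $a0$. Lemma~\ref{slots}(i) therefore gives
\begin{equation}\label{left}
0(a0)=0\quad\text{for all } a\in W.
\end{equation}
Suppose that $a\in W$ and $a0^{j+1}=0$, with $j\geq1$. Applying \eqref{left} to $a0^{j-1}$ gives $0(a0^j)=0$, and so $a0^j=0$ by (A3). Descending from $a0^m=0$, we conclude that
\begin{equation}\label{right}
a0=0\quad\text{for all } a\in W.
\end{equation}

Write $\lambda(a)=0a$. For $a\in W$, the value of $Q_1$ at $a$ is $(a0)a=\lambda(a)$. By Lemma~\ref{slots}(ii), $W$ is closed under $\lambda$. The value of $P_k$ at $y=0$, $w=a$ is $\lambda^3(a)$, so Lemma~\ref{slots}(i) gives $\lambda^4(a)=0$. By \eqref{right} and (A3), an element $b\in W$ with $\lambda(b)=0$ must be $0$. Applying this in turn to $\lambda^3(a)$, $\lambda^2(a)$, $\lambda(a)$ and $a$ gives $a=0$.
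\end{proof}

\begin{proof}[Proof of Theorem~\ref{pack}]
Section 4.1 gives one direction. For the other, Lemmas~\ref{slots}(ii) and~\ref{detach} show that every $Q_i$ is identically $0$.
\end{proof}

\section{Proof That Completeness Is Undecidable}

\begin{theorem}\label{main}
Let $\mathcal K$ be a class of BCH-algebras defined by (A3) and finitely many equations.
\begin{enumerate}[label=(\alph*)]
    \item It is undecidable whether a sound equation is a hybrid basis for $\mathcal K$. This remains so when the number of variables is bounded by a suitable constant depending on $\mathcal K$.
    \item The hybrid bases for $\mathcal K$ and the sound equations with a finite countermodel are recursively inseparable.
    \item Among sound equations with a finite countermodel, the size of a smallest one is not bounded by any computable function of the length of the equation.
    \item There is a sound equation that has an infinite countermodel but no finite one.
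\end{enumerate}
\end{theorem}

We attach a sound equation $E_I$ to each instance $I$ of the word problem. Section 5.1 turns a countermodel for $E_I$ into a semigroup that refutes $I$. Section 5.2 does the reverse. Both constructions preserve finiteness.

By Lemma~\ref{minimal} and Theorem~\ref{pack}, there is a term $t$ such that $t=0$ and (A3) define $\mathcal K$. For the class of all BCH-algebras, one may take the left side of (G). Let $I$ have letters $a_1,\dots,a_r$, relations $u_j=v_j$ and distinguished words $u,v$. Define terms
\[ C_0=(0t)(0(0t)),\qquad C_{i+1}=C_i(0(0C_0))\quad(0\leq i<r). \]
For a term $s$, put $s\circ a_i=sC_0C_0C_i$. Extend this notation to nonempty words by applying their letters from left to right, and put
\[ D=(0\circ u)(0\circ v). \]
With a variable $w$ not occurring in $t$, let $\Sigma_I$ consist of (B1), (V1) and the equations
\begin{align}
w\circ u_j&=w\circ v_j\quad\text{for each relation of } I,\label{rel}\\
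tDD&=0DD.\label{test}
\end{align}
Let $E_I$ be the single equation that Theorem~\ref{pack} produces from $\Sigma_I$.

In an algebra satisfying (B1) and (V1), an assignment with $t=0$ makes every $C_i$ and $D$ equal to $0$. Such an assignment satisfies \eqref{rel} and \eqref{test}. Hence $\Sigma_I$ holds in $\mathcal K$, and $E_I$ is sound.

\subsection{Direction 1: From a Countermodel to a Semigroup}

\begin{lemma}\label{forward}
If $E_I$ has a countermodel $A$, then the semigroup of all maps $A\to A$ refutes $I$.
\end{lemma}
\begin{proof}
The algebra $A$ satisfies $\Sigma_I$ and (A3). Since $A\notin\mathcal K$, some assignment gives $t\neq0$. Fix it, and interpret $a_i$ as the map $b\mapsto bC_0C_0C_i$, composing maps from left to right. The relations of $I$ hold by \eqref{rel}. If $u$ and $v$ defined the same map, then $D=0$ by (B1), and \eqref{test} and (V1) would give $t=0$.
\end{proof}

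\subsection{Direction 2: From a Semigroup to a Countermodel}

\begin{lemma}\label{backward}
If a semigroup refutes $I$, then $E_I$ has a countermodel. If the semigroup is finite, the countermodel can be taken finite.
\end{lemma}
\begin{proof}
Adjoin an identity to the semigroup to obtain a monoid $(S,\odot,1)$. Use the letters and words of $I$ to denote their values in $S$, and put $a_0=1$. Let $A$ be the disjoint union
\[ A=S\sqcup\{0,d,e,c_0,\dots,c_r\}. \]
For $y\in A$, put $\hat y=y$ if $y\in S$, and $\hat y=1$ otherwise. Define $yy=0$ and $y0=y$. The remaining products $yz$, where $z\notin\{0,y\}$, are as follows:
\[ yc_i=\hat y\odot a_i,\qquad\qquad yd=1, \]
\[
ye=\begin{cases}
1 & \text{if } y=0,\\
c_{i+1} & \text{if } y=c_i \text{ with } i<r,\\
c_0 & \text{otherwise,}
\end{cases}
\qquad
ys=\begin{cases}
e & \text{if } y=0,\\
c_0 & \text{if } y=e,\\
d & \text{otherwise,}
\end{cases}
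\quad(s\in S).
\]

The identities (B1) and (V1) hold by definition. A product of distinct elements is never $0$, so (A3) holds. On the other hand,
\[ (0d)e=1e=c_0,\qquad (0e)d=1d=1. \]
Thus (B3) fails, and $A\notin\mathcal K$.

It remains to check \eqref{rel} and \eqref{test} under an assignment with $t\neq0$. If $t\in S$, then $0t=e$ and $0(0t)=1$, so $C_0=e1=c_0$. If $t\notin S$, then $0t\in S$ and $0(0t)=e$, so again $C_0=c_0$. Since $0c_0=1$, we have $0(0C_0)=e$. Hence $C_i=c_i$ for all $i$.

For every $y\in A$ we have $yc_0c_0=\hat y$. This includes $y=c_0$, where the product is $0c_0=1$. It follows that $y\circ a_i=\hat y\odot a_i$. The two sides of \eqref{rel} are therefore $\hat w\odot u_j$ and $\hat w\odot v_j$, which are equal.

Likewise, $0\circ u=u$ and $0\circ v=v$. These are distinct elements of $S$, so $D=d$. For every $y\in A$ we have $ydd=1$. This includes $y=d$, where the product is $0d=1$. Both sides of \eqref{test} are therefore $1$.

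Thus $A$ satisfies $\Sigma_I$ and (A3), and so it satisfies $E_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The equation $E_I$ is sound and is computable from $I$. By Lemmas~\ref{forward} and~\ref{backward}, it is a hybrid basis exactly when no semigroup refutes $I$. It has a finite countermodel exactly when a finite semigroup refutes $I$.

(a) Apply (F1). Once the letters and relations are fixed, the number of equations in $\Sigma_I$ and the variables in each are fixed. So is the number of variables in $E_I$.

(b) The preimage of a decidable separating set under $I\mapsto E_I$ would contradict (F2).

(c) Suppose there were a computable bound. Membership of a finite algebra in $\mathcal K$ is decidable, so the equations with no countermodel within the bound would form a decidable set. This set would contradict (b).

(d) Let $I$ have letters $a,b,f$, relations
\[ fa=a,\qquad af=a,\qquad fb=b,\qquad bf=b,\qquad ab=f, \]
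and distinguished words $u=ba$ and $v=f$. Whenever the relations hold, the letters generate a monoid with identity $f$. A one-sided inverse in a finite monoid is two-sided, so no finite semigroup refutes $I$. The maps on $\{0,1,2,\dots\}$, composed from left to right, do refute it: let $f$ be the identity, let $a$ send $n$ to $n+1$, and let $b$ send $n$ to $\max(n-1,0)$. Hence $E_I$ has a countermodel but no finite one.
\end{proof}

\section{Conclusion}
The two tests used in \cite{RK} differ sharply in difficulty. Soundness for BCH-algebras can always be settled by computing two normal forms. Completeness cannot be settled by any algorithm. Given the equation of Theorem~\ref{main}(d) together with (A3), a theorem prover will never derive the defining axioms of the class, and a finite model builder will never refute them. This casts no doubt on the countermodels of \cite{RK}, each of which is a valid certificate. It shows that their success does not persist to all lengths.

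Two questions remain open here. Our undecidability proof uses more than three variables, and we do not know whether completeness is decidable for the three-variable equations considered in \cite{RK}. Our soundness algorithm uses an infinite free algebra, and we do not know whether every unsound equation fails in a finite BCH-algebra.

\section{Data and Code Availability}
No computer calculations were used. Apart from the published results (F1)--(F3), the proofs of the three theorems are contained in the text.

\end{document}
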